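# Radial pseudo-splines on compact manifolds: a sharp topological bound for the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a closed connected Riemannian manifold of dimension $d\ge2$, with geodesic distance $\gamma$ and diameter $D$. We ask for which $m>0$ there is a function $\varphi\in C^1(0,D]$, with $\varphi'<0$ on $(0,D]$, such that $\varphi(\gamma)$ is the kernel of a quadratic functional topologically equivalent to

$$J_m(u)=\int_M\big((-\Delta)^{m/2}u\big)^2\,dP .$$

We show that such a $\varphi$ exists on every $M$ if $m\le1$, and that it can exist only if

$$m\le\frac{d+k+2}{4},\qquad k=\min\{j\ge1:\pi_j(M)\ne0\}.$$

The first bound is sharp for the square flat torus. The second is attained on every round sphere and every standard projective space. On a projective space other than a projective line, the Riesz kernel $\gamma^{-s}/s$, $s<d$, is conditionally positive definite exactly when $s\ge(d-k)/2-1$. This solves a problem of Bilyk, Matzke and Nathe. If $d\ge3$ and $M$ is not homeomorphic to a sphere, then no Matérn function of $\gamma$ is a covariance and $M$ carries no fractional Brownian field.

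**Key words.** pseudo-splines, positive definite kernels, cut locus, Riesz energy

## 1. Introduction

Suppose that point values or regional averages of an unknown function are observed on a closed curved space. The space might be the surface of a planet that is not quite round, the rotation group of crystallography, or a complex projective space of shapes. One would like to fit a spline to the data. The eigenfunctions of the Laplace–Beltrami operator $\Delta$ may be unknown or expensive to sum, while distances are comparatively easy to find. This paper studies how smooth a spline can be if its kernel is a decreasing function of distance.

Throughout, $M$ is a smooth closed connected Riemannian manifold of dimension $d\ge2$, with distance $\gamma$, diameter $D$ and injectivity radius $\iota$. For real $m>0$ let $\mathcal H_m(M)$ be the Sobolev space on which $J_m$ is finite. Let $L_1,\dots,L_n$ be linearly independent continuous linear functionals on $\mathcal H_m(M)$, not all zero on constants. The interpolating and smoothing splines minimize, respectively,

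$$\text{A)}\quad J_m(u)\ \text{ subject to } L_iu=z_i,\qquad\qquad \text{B)}\quad \frac1n\sum_{i=1}^n(L_iu-z_i)^2+\lambda J_m(u).$$

Point values require $m>d/2$. Regional averages, as in Dyn and Wahba [6], allow any $m>0$.

Wahba [20] solved these problems on the two-dimensional sphere. She then replaced $J_m$ by a topologically equivalent functional whose kernel is an explicit function of $\gamma$, and called the resulting solutions pseudo-splines. She expected the splines to extend to other compact manifolds, and they do; see Hangelbroek, Narcowich and Ward [10]. Our subject is the extension of the pseudo-splines.

A *profile* is a function $\varphi\in C^1(0,D]$ with $\int_0^D|\varphi(t)|t^{d-1}dt<\infty$. Write

$$R(P,P')=\varphi(\gamma(P,P')),\qquad R(f,g)=\iint R(P,P')f(P)g(P')\,dP\,dP',$$

and $\|f\|_{-m}=\|(1-\Delta)^{-m/2}f\|_{\mathcal L_2}$. We call $\varphi$ a *pseudo-spline profile of order $m$* if there are constants $0<c\le C$ with

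$$c\|f\|_{-m}^2\le R(f,f)\le C\|f\|_{-m}^2\quad\text{for all smooth } f \text{ with }\textstyle\int f=0. \tag{1.1}$$

By duality, $Q(u)=\sup_f(\int fu)^2/R(f,f)$, with the supremum over the same $f\neq0$, is then topologically equivalent to $J_m$. With $Q$ in place of $J_m$, the solutions of A) and B) are a constant plus $R$ applied to a combination of the $L_i$ that annihilates constants (Kimeldorf and Wahba [13]).

There are two standard candidates of order $m$. One is the Matérn profile $G_m(t)=\text{const}\cdot t^{m-d/2}K_{m-d/2}(t)$, whose Fourier transform on $\mathbb R^d$ is $(1+|\omega|^2)^{-m}$. The other is the Riesz profile

$$\varphi_s(t)=t^{-s}/s,\qquad \varphi_0(t)=-\log t,\qquad s=d-2m .$$

Both have negative slope everywhere.

Positive definite functions of distance on spheres were characterized by Schoenberg [17]; see also Gneiting [9]. Much less is known on other manifolds. Feragen, Lauze and Hauberg [7] showed that geodesic Gaussian kernels can be positive definite at every scale only on flat spaces. Gangolli [8] found that $-\gamma$ is not conditionally positive definite on projective spaces. Hjorth, Kokkendorff and Markvorsen [11] proved that if $-\gamma$ is conditionally positive definite then $M$ is simply connected; see also Venet [18]. That profile corresponds to the single order $m=(d+1)/2$. Venet [19] excluded all positive powers of $\gamma$ on cylinders and on certain other products.

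On projective spaces, Bilyk, Matzke and Nathe [3] proved that $\varphi_s(\gamma)$ is conditionally positive definite for $d-k-1\le s<d$, and asked for the exact transition value of $s$. Bilyk and Grabner [2] studied these kernels further.

Let $m^*(M)$ be the supremum of the orders of pseudo-spline profiles with $\varphi'<0$ on $(0,D]$. Let $k$ be the least $j\ge1$ with $\pi_j(M)\neq0$. We will prove that

$$1\le m^*(M)\le\frac{d+k+2}{4}, \tag{1.2}$$

and that both ends are attained. Thus any order above $(d+3)/4$ forces $M$ to be simply connected, and each further quarter of a derivative removes one more homotopy group.

In §2 we obtain the lower bound, and in §3 the upper bound. In §4 we find the transition value asked for in [3], which shows that the Riesz profile itself attains the upper bound on projective spaces. Section 5 treats profiles whose slope may vanish, as the slope of Wahba's kernels does at the antipode. We do not determine $m^*(M)$ for a general metric.

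## 2. Radial pseudo-splines of order $m\le1$ on an arbitrary manifold

We first treat the part of a kernel near the diagonal, for any $m>0$. Fix a smooth nonincreasing function $\chi$ on $[0,\infty)$, equal to 1 near 0 and supported in $[0,\iota)$. Suppose that $\varphi(|z|)$ is integrable on $\mathbb R^d$ and that its Fourier transform $a$ satisfies

$$|\partial^p a(\omega)|\le C_p(1+|\omega|)^{-2m-|p|}\quad\text{for every multi-index } p. \tag{2.1}$$

For $0<\delta\le1$ put $R_\delta=\delta^{-d}\chi(\gamma)\varphi(\gamma/\delta)$.

By (2.1), $\varphi$ is smooth on $(0,\infty)$ and rapidly decreasing with all its derivatives. So away from the diagonal, $R_\delta$ and its derivatives are $O(\delta^N)$ for every $N$. Near the diagonal, Taylor's formula in a chart gives $\gamma(x,y)=|B(x,y)(x-y)|$. Here $B$ is a smooth positive definite symmetric matrix, and $B(x,x)^2$ is the metric tensor. Hence

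$$R_\delta(x,y)=(2\pi\delta)^{-d}\int e^{i(x-y)\cdot\omega/\delta}\,\frac{\chi(\gamma)\,a(B^{-1}\omega)}{\det B}\,d\omega .$$

With respect to Riemannian volume, $R_\delta$ is therefore a semiclassical pseudodifferential operator of order $-2m$ with principal symbol $a(B(x,x)^{-1}\omega)$. We use the standard calculus of these operators (Zworski [21, Chap. 14]). It gives first

$$|R_\delta(f,f)|\le C_\delta\|f\|_{-m}^2 . \tag{2.2}$$

Suppose also that $a(\omega)\ge c(1+|\omega|)^{-2m}$. Let $S$ be an operator of order $-m$ whose principal symbol is the square root of that of $R_\delta$. Then $R_\delta-S^*S$ is $\delta$ times an operator of order $-2m-1$. Let $\|f\|_{-m,\delta}$ be the norm defined in charts by the Fourier multiplier $(1+\delta^2|\omega|^2)^{-m/2}$. For small $\delta$, ellipticity gives $\|Sf\|\ge c\|f\|_{-m,\delta}$, and so $R_\delta(f,f)\ge(c^2-C\delta)\|f\|^2_{-m,\delta}$. Since $\|f\|_{-m}\le C\|f\|_{-m,\delta}$, there are $c_0,\delta_0>0$ with

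$$R_\delta(f,f)\ge c_0\|f\|_{-m}^2,\qquad 0<\delta\le\delta_0 . \tag{2.3}$$

The rest of the kernel meets the cut locus and is not smooth. We claim that nevertheless, for $\eta\in C^2[0,D^2]$,

$$\Big|\iint\eta\big(\gamma(P,P')^2\big)f(P)g(P')\,dP\,dP'\Big|\le C\|\eta\|_{C^2}\|f\|_{-1}\|g\|_{-1}. \tag{2.4}$$

Take $\|\eta\|_{C^2}\le1$. The function $\gamma^2$ is twice the squared distance to the diagonal of $M\times M$. It is therefore Lipschitz and semiconcave, that is, its Hessian in charts is bounded above (Mantegazza and Mennucci [14]). The same holds for $\gamma^2+\eta(\gamma^2)$, because $t+\eta(t)$ is nondecreasing and $C^2$. It suffices to estimate these two kernels.

Multiply by a partition of unity and mollify. This reduces the claim to a smooth kernel $W(x,y)$, supported in a product of two balls in $\mathbb R^d$, with $|W|+|\nabla W|\le C$ and $\nabla^2W\le CI$. On that product the matrix $N=CI-\nabla^2W$ is nonnegative definite, so

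$$|W_{x_iy_j}|^2\le N_{x_ix_i}N_{y_jy_j}.$$

Since $\int W_{x_ix_i}\,dx=0$, the integral $\int N_{x_ix_i}\,dx$ is bounded uniformly in $y$. Likewise $\int N_{y_jy_j}\,dy$ is bounded uniformly in $x$. Hence

$$\Big|\iint W_{x_iy_j}f(x)g(y)\Big|^2\le\iint N_{y_jy_j}f(x)^2\cdot\iint N_{x_ix_i}\,g(y)^2\le C\|f\|_{\mathcal L_2}^2\|g\|_{\mathcal L_2}^2 .$$

The bounded kernels $W$, $W_{x_i}$ and $W_{y_j}$ satisfy the same estimate. Now write $f=f_0+\sum\partial_if_i$ with $\sum\|f_i\|_{\mathcal L_2}\le C\|f\|_{-1}$, do the same for $g$, and integrate by parts. This proves (2.4).

For $\varphi=G_m$ we have

$$\delta^{-d}G_m(\gamma/\delta)=R_\delta+\eta_\delta(\gamma^2).$$

Here $\|\eta_\delta\|_{C^2}\to0$ as $\delta\to0$, because $G_m$ and its derivatives decay exponentially. If $m\le1$ then $\|f\|_{-1}\le\|f\|_{-m}$, and (2.2)–(2.4) give (1.1) for small $\delta$.

To see that $m=1$ is the limit, let $M=\mathbb R^d/(2\pi\mathbb Z)^d$, and let $\varphi$ satisfy (1.1) with $m>1$. Put

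$$h(x_1)=\int_{[-\pi,\pi]^{d-1}}\varphi\big((x_1^2+|x'|^2)^{1/2}\big)\,dx',\qquad |x_1|\le\pi .$$

Taking $f=\cos\nu x_1$ shows that the Fourier coefficients of $h$ are $O(\nu^{-2m})$. So $h$ agrees on $(0,\pi]$ with an even periodic $C^1$ function, and $h'(\pi)=0$. If $\varphi'<0$, differentiation under the integral gives $h'(\pi)<0$, a contradiction. We have proved the following.

**THEOREM 1.** *Let $0<m\le1$. On every $M$, and for all sufficiently small $\delta$, the function $G_m(t/\delta)$ is a pseudo-spline profile of order $m$. Thus $m^*(M)\ge1$. For the square flat torus of any dimension $d\geq 2$, $m^*(M)=1$.*

For example, when $\delta$ is small, regional averages can be fitted with $K_0(\gamma/\delta)$ on any closed surface and with $e^{-\gamma/\delta}/\gamma$ on any closed three-manifold.

## 3. The cut locus and a topological bound for the order

We need less than (1.1). Call a profile *admissible of order $m$* if

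$$R(f,f)\ge0\quad\text{for all smooth } f\text{ with }\textstyle\int f=0, \tag{3.1}$$

and if each point of $M$ has a neighborhood $U$ such that

$$R(f,f)\le C\|f\|_{-m}^2\quad\text{for all such } f\text{ supported in } U. \tag{3.2}$$

Pseudo-spline profiles are admissible. Condition (3.2) is automatic for $G_m(\kappa t)$ with $\kappa>0$, and for $\varphi_s$ with $m=(d-s)/2$. Indeed, each of these agrees near 0 with a function satisfying (2.1), so (2.2) applies with $\delta=1$.

Let $\varphi$ be admissible of order $m$, and fix $P\in M$. Let $\Sigma(P)$ be the set of points joined to $P$ by at least two minimizing geodesics, and put

$$\Sigma'(P)=\{P'\in\Sigma(P):\varphi'(\gamma(P,P'))\ne0\},\qquad \sigma=2d+2-4m.$$

We will show, with $\dim_H$ denoting Hausdorff dimension, that

$$\dim_H\Sigma'(P)\le\sigma\ \text{ if }\sigma\ge0,\qquad \Sigma'(P)=\emptyset\ \text{ if }\sigma<0. \tag{3.3}$$

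The idea is that positivity transfers the smoothness of $R$ from the diagonal to the cut locus. We then count large wavelet coefficients, as in Jaffard's bounds for sets of singularities [12].

*An upper bound.* Choose a chart with $P$ at the origin. Cover $M\setminus\{P\}$ by countably many coordinate balls $V$, each with closure in a chart where (3.2) holds. In charts we absorb the volume density into the test functions, which changes $\|\cdot\|_{-m}$ only to an equivalent norm.

Fix an integer $N\ge m/2$, and let $\tilde\Delta$ be the Euclidean Laplacian. For $i=1,2$ let $\psi_i=\tilde\Delta^N\zeta_i$ with $\zeta_i\in C_c^\infty(\mathbb R^d)$, and put $\psi_{i,\rho}(x)=\rho^{-d}\psi_i(x/\rho)$. For small $\rho$ define

$$T_\rho(y)=\iint R(\rho a,\,y+\rho b)\,\psi_1(a)\psi_2(b)\,da\,db,\qquad y\in V.$$

We have $\int\psi_i=0$ and $|\hat\psi_i(\omega)|\le C|\omega|^m(1+|\omega|)^{-d}$. For $h\in\mathcal L_2(V)$, Plancherel's theorem gives

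$$\|\psi_{1,\rho}\|_{-m}^2\le C\rho^{2m-d},\qquad \|\psi_{2,\rho}*h\|_{-m}^2\le C\rho^{2m}\|h\|_{\mathcal L_2}^2 .$$

Also $\int_VT_\rho h=R(\psi_{1,\rho},\psi_{2,\rho}*h)$. By (3.1), the Cauchy–Schwarz inequality applies to this expression, and (3.2) applies to each resulting factor. Taking the supremum over $\|h\|_{\mathcal L_2}\le1$ gives

$$\int_VT_\rho(y)^2\,dy\le C\rho^{4m-d}. \tag{3.4}$$

*A lower bound.* Let $y\in V\cap\Sigma'(P)$. Let $\Gamma$ be the compact set of pairs $(u,v)$ of initial and final unit tangents of minimizing geodesics from $P$ to $y$. The first variation formula gives

$$\gamma(\rho a,y+\rho b)=\gamma(0,y)+\rho F(a,b)+o(\rho),\qquad F(a,b)=\min_{(u,v)\in\Gamma}\big(\langle v,b\rangle-\langle u,a\rangle\big). \tag{3.5}$$

For the inequality $\le$ one varies each minimizing geodesic. For $\ge$ one varies minimizing geodesics between the displaced points and passes to a convergent subsequence. Since $\gamma$ is Lipschitz, (3.5) is uniform for bounded $a,b$.

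We claim that $\iint F\psi_1\psi_2\ne0$ for some choice of $\zeta_1,\zeta_2$. Suppose not. For each $\psi_1$, the function $b\mapsto\int F(a,b)\psi_1(a)\,da$ is then annihilated by $\tilde\Delta^N$. It is bounded, because $F$ is Lipschitz and $\int\psi_1=0$. By Liouville's theorem it is constant.

It follows that, for each $b$, the bounded function $a\mapsto F(a,b)-F(a,0)$ is annihilated by $\tilde\Delta^N$, and so it too is constant. Thus

$$F(a,b)=F(a,0)+F(0,b).$$

Take distinct pairs $(u_1,v_1),(u_2,v_2)\in\Gamma$, and set $a=u_1$, $b=-v_2$. The right side is $-2$, which forces $(u_1,v_2)\in\Gamma$. This is impossible, because each of these geodesics is determined by either of its end tangents. The claim follows.

By continuity, $\zeta_1$ and $\zeta_2$ can be taken from a fixed countable dense subset of $C_c^\infty$. By (3.5), uniformly for $|w|\le1$,

$$\rho^{-1}T_\rho(y+\rho w)\longrightarrow\varphi'(\gamma(0,y))\iint F(a,w+b)\,\psi_1(a)\psi_2(b)\,da\,db .$$

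The limit is continuous in $w$ and nonzero at $w=0$. Hence there is a positive integer $l$ such that

$$y'\in V\ \text{ and }\ |T_\rho(y')|\ge\rho/l\qquad\text{whenever }\rho<1/l,\ \ |y'-y|\le\rho/l. \tag{3.6}$$

*Counting.* Fix $V,\zeta_1,\zeta_2,l$, and let $Y$ be the set of points $y$ satisfying (3.6). Each point of a $2\rho$-separated subset of $Y$ contributes at least $c\rho^{d+2}$ to the integral in (3.4). Such a subset therefore has at most $C\rho^{-\sigma}$ points. So $\dim_HY\le\sigma$ if $\sigma\geq 0$, and $Y$ is empty if $\sigma<0$. Countably many sets $Y$ cover $\Sigma'(P)$, which proves (3.3).

*Topology.* Assume now that $\varphi'$ has no zero in $[\iota,D]$, so that $\Sigma'(P)=\Sigma(P)$. Let $1\le j<d-\sigma$, and let $h:S^j\to M$ be smooth.

We first move $h$ off $\Sigma(P)$; nothing is needed if that set is empty. Embed $M$ in some $\mathbb R^L$, and let $r$ be the projection of a tubular neighborhood onto $M$. For small $z\in\mathbb R^L$ put $h_z(x)=r(h(x)+z)$. The map $(x,z)\mapsto h_z(x)$ is a submersion. So the preimage of $\Sigma(P)$ is locally the product of a piece of $\Sigma(P)$ with a cube of dimension $j+L-d$. Its Hausdorff dimension is at most $\sigma+j+L-d<L$. Therefore $h_z$ misses $\Sigma(P)$ for almost every small $z$.

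For $P'\notin\Sigma(P)$ there is a unique vector $w(P')\in T_PM$ of length $\gamma(P,P')$ with $\exp_Pw(P')=P'$. By compactness, $w$ is continuous on $M\setminus\Sigma(P)$. The homotopy $\exp_P(t\,w(h_z(x)))$, $0\le t\le1$, contracts $h_z$ to a point. Since $h_z$ is homotopic to $h$, we conclude that $\pi_j(M)=0$. As $d-\sigma=4m-d-2$, we have the following theorem.

**THEOREM 2.** *Suppose that $M$ has an admissible profile of order $m$ whose derivative has no zero in $[\iota,D]$. Then*

$$\pi_j(M)=0\qquad\text{for }1\le j<4m-d-2 .$$

*In particular $m^*(M)\le(d+k+2)/4$. Also, if $s<d$ and $\varphi_s$ satisfies (3.1), then $s\ge(d-k)/2-1$.*

If $k>d/2$, the Hurewicz theorem and Poincaré duality show that $M$ is a homotopy sphere. It is then homeomorphic to $S^d$, by the theorems of Smale, Freedman and Perelman. Every other $M$ has $k\le\lfloor d/2\rfloor$, and for $d\ge3$ this gives $(d+k+2)/4\le d/2$.

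A Matérn covariance has order $m>d/2$. A fractional Brownian field of index $H>0$ is a centered Gaussian field $X$ with $\mathbf E(X_P-X_{P'})^2=\gamma(P,P')^{2H}$. Its existence implies (3.1) for $\varphi_{-2H}$, which has order $d/2+H$. This gives the next result.

**COROLLARY.** *Let $d\ge3$, and suppose that $M$ is not homeomorphic to a sphere. Then, whatever the metric:*

1. *no pseudo-spline profile with $\varphi'<0$ on $(0,D]$ has the order $m>d/2$ needed for point data;*
2. *no Matérn function of $\gamma$, of any smoothness and any range, is a covariance on $M$;*
3. *$M$ carries no fractional Brownian field of any index $H>0$.*

## 4. Riesz pseudo-splines on projective spaces

Let $M$ be $\mathbb{RP}^r$, $\mathbb{CP}^r$ or $\mathbb{HP}^r$ with $r\ge2$, or $\mathbb{OP}^2$, with its standard metric scaled so that $D=\pi/2$. Then $k=1,2,4,8$ respectively. Put

$$\alpha=\frac d2-1,\qquad\beta=\frac k2-1,\qquad s_*=\alpha-\beta-1=\frac{d-k}2-1 .$$

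Thus $s_*=-\frac12$ for $\mathbb{RP}^2$, and $s_*\ge0$ otherwise. By Theorem 2, $\varphi_s$ violates (3.1) when $s<s_*$. From now on let $s_*\le s<d$, and write $q=s/2$, $q_*=s_*/2$.

Write $\theta$ for the distance, and put $y=\cos^2\theta$ and $F(y)=\varphi_s(\theta)$. We use the following standard facts [8], [3, §2].

- Volume induces a multiple of the measure $(1-y)^\alpha y^\beta dy$ on $(0,1)$.
- The distinct eigenvalues of $-\Delta$ are $4\nu(\nu+\alpha+\beta+1)$, $\nu=0,1,\dots$.
- The kernel $F$ acts on the $\nu$th eigenspace as a scalar $\xi_\nu$. This scalar is the integral of $F$ against the Jacobi polynomial of degree $\nu$, normalized to equal 1 at $y=1$.

Rodrigues' formula and integration by parts give

$$\xi_\nu=\frac{C}{\Gamma(\alpha+\nu+1)}\int_0^1F^{(\nu)}(y)\,w_\nu(y)\,dy,\qquad w_\nu=(1-y)^{\alpha+\nu}y^{\beta+\nu}, \tag{4.1}$$

with $C>0$ independent of $\nu$. The boundary terms vanish because $q<\alpha+1$ and $\beta>-1$. To prove (1.1) we must show that $\xi_\nu\asymp\nu^{s-d}$ for all $\nu\ge1$, where $\asymp$ means bounded above and below by positive multiples.

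*Separating the diagonal from the cut locus.* The map $y=\cos^2\theta$ takes the strip $0<\operatorname{Re}\theta<\pi/2$ conformally onto the plane slit along $(-\infty,0]$ and $[1,\infty)$. For $t>0$, the function $e_t(y)=e^{-t\theta}$ is bounded and holomorphic there. For $\nu\ge1$ and $0<y<1$, Cauchy's formula gives

$$e_t^{(\nu)}(y)=\frac{\nu!}{\pi}\Big(\int_{-\infty}^0+\int_1^\infty\Big)\frac{\operatorname{Im}e_t(u+i0)}{(u-y)^{\nu+1}}\,du. \tag{4.2}$$

On the upper side of the left slit, $u=-\sinh^2\tau$ and $\theta=\pi/2-i\tau$ with $\tau\ge0$. There

$$|\operatorname{Im}e_t|=e^{-\pi t/2}|\sin t\tau|\le te^{-\pi t/2}|u|^{1/2}.$$

A beta integral gives

$$\frac{\nu!}{\pi}\int_0^\infty\frac{v^{1/2}\,dv}{(v+y)^{\nu+1}}=\frac{\Gamma(\nu-\frac12)}{2\sqrt\pi}\,y^{1/2-\nu}=|(\sqrt y)^{(\nu)}|.$$

So the left slit contributes at most $te^{-\pi t/2}|(\sqrt y)^{(\nu)}|$ in absolute value.

On the upper side of the right slit, $u=\cosh^2\tau$ and $\theta=-i\tau$. Expanding in powers of $y/u$, we find that this slit contributes $\sum_{l\ge1}g_l(t)(y^l)^{(\nu)}$, where

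$$g_l(t)=\frac1\pi\int_1^\infty\frac{\sin t\tau}{u^{l+1}}\,du=\frac t{\pi l}\int_0^\infty\frac{\cos t\tau}{\cosh^{2l}\tau}\,d\tau .$$

We next use a classical representation; see Pitman and Yor [16]. Let $Z_1,Z_2,\dots$ be independent gamma variables of shape $2l$ and scale 1, and put

$$V_l=\frac4{\pi^2}\sum_{i\ge1}\frac{Z_i}{(2i-1)^2},\qquad\text{so that }\ \mathbf EV_l=l .$$

The product formula for $\cosh$ gives $\cosh^{-2l}\tau=\mathbf Ee^{-\tau^2V_l}$. Hence

$$g_l(t)=\frac{t}{2\sqrt\pi\,l}\,\mathbf E\big[V_l^{-1/2}e^{-t^2/(4V_l)}\big]>0 .$$

Since $s>-1$, we have for $\nu\ge1$

$$F^{(\nu)}(y)=\frac1{\Gamma(s+1)}\int_0^\infty e_t^{(\nu)}(y)\,t^{s-1}\,dt .$$

Integrate (4.2) against this measure. Tonelli's theorem and the duplication formula give

$$\Big|F^{(\nu)}(y)-\sum_{l\ge1}b_l\,(y^l)^{(\nu)}\Big|\le\Big(\frac2\pi\Big)^{s+1}|(\sqrt y)^{(\nu)}|,\qquad b_l=\frac{\mathbf EV_l^{\,q}}{2l\,\Gamma(q+1)}. \tag{4.3}$$

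*Estimating $b_l$.* We compare $b_l$ with the Taylor coefficients

$$c_l=\frac{\Gamma(l+q)}{2\,\Gamma(q+1)\,l!}\qquad\text{of}\qquad h_q(y)=\frac{(1-y)^{-q}-1}{2q},\quad h_0(y)=-\tfrac12\log(1-y).$$

The variable $V_l$ is distributed as a sum of $l$ independent copies of $V_1$. Jensen's inequality gives $\mathbf E(V_l/l)^q\le\max(1,\mathbf EV_1^q)<\infty$. Hence

$$b_l\le C_q\,c_l . \tag{4.4}$$

For a lower bound when $q\ge0$, use $V_l\ge4Z_1/\pi^2$. This gives $b_l\ge(2/\pi)^s\rho_lc_l$, where

$$\rho_l=\frac{\Gamma(2l+q)\Gamma(l)}{\Gamma(2l)\Gamma(l+q)},\qquad\frac{\rho_{l+1}}{\rho_l}=1+\frac{q(q-1)}{(2l+1)(2l+2q)}.$$

So $\rho_l$ moves monotonically from $\rho_1=1+q$ to its limit $2^q$. Both numbers are at least $1+q/2$, and therefore

$$b_l\ge(2/\pi)^s(1+q/2)\,c_l,\qquad q\ge0. \tag{4.5}$$

When $q<0$, Jensen's inequality gives $\mathbf EV_l^q\ge l^q$. Also $\Gamma(l+q)/\Gamma(l)\le l^q\,\Gamma(q+1)$, by induction from $1+q/l\le(1+1/l)^q$. Hence

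$$b_l\ge c_l/\Gamma(q+1)\ge c_l/\Gamma(\tfrac34),\qquad-\tfrac14\le q<0. \tag{4.6}$$

*Comparing the two contributions.* With $\mathrm B$ the beta function, put

$$A_\nu(q)=\int_0^1h_q^{(\nu)}w_\nu\,dy=\frac{\Gamma(\nu+q)}{2\Gamma(q+1)}\,\mathrm B(\alpha+1-q,\ \beta+\nu+1),$$

$$N_\nu=\int_0^1|(\sqrt y)^{(\nu)}|\,w_\nu\,dy=\frac{\Gamma(\nu-\frac12)}{2\sqrt\pi}\,\mathrm B(\alpha+\nu+1,\ \beta+\tfrac32).$$

Since $h_q^{(\nu)}=\frac12(q+1)\cdots(q+\nu-1)(1-y)^{-q-\nu}$, the quantity $A_\nu(q)$ increases with $q$.

At the critical value $q_*$ the ratio $A_\nu/N_\nu$ increases with $\nu$. To see this, put $z=\nu-\frac12$, $a=q_*+\frac12$ and $b=\beta+\frac32$, all of which are positive. Using $\alpha=\beta+2q_*+1$, we find

$$\frac{A_{\nu+1}(q_*)/N_{\nu+1}}{A_\nu(q_*)/N_\nu}=\frac{(z+a)(z+b)(z+2a+2b)}{z(z+2a+b)(z+a+2b)}=1+\frac{2ab(a+b)}{z(z+2a+b)(z+a+2b)}.$$

Consequently

$$A_\nu(q)/N_\nu\ge A_1(q_*)/N_1\qquad\text{for all }\nu\ge1. \tag{4.7}$$

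It remains to estimate a single ratio. If $Y$ has density proportional to $w_1$, then

$$A_1(q_*)/N_1=\mathbf E(1-Y)^{-q_*-1}\big/\,\mathbf EY^{-1/2}.$$

Suppose first that $q_*\ge0$. Since $\beta\ge-\frac12$, the inequalities of Jensen and Bernoulli give

$$(\mathbf EY^{-1/2})^2\le\mathbf EY^{-1}=2+\frac{2q_*+2}{\beta+1}\le4q_*+6,$$

$$\mathbf E(1-Y)^{-q_*-1}\ge\Big(1+\frac{\beta+2}{\beta+2+2q_*}\Big)^{q_*+1}\ge1+\frac{(q_*+1)(\beta+2)}{\beta+2+2q_*}\ge\frac74 .$$

As $4q_*+6\le6(1+q/2)^2$, (4.7) yields

$$(1+q/2)\,A_\nu(q)\ge\frac7{4\sqrt6}\,N_\nu>0.71\,N_\nu . \tag{4.8}$$

For $\mathbb{RP}^2$ we have instead $A_1(-\frac14)/N_1=2\mathrm B(\frac54,\frac32)>0.998$. So (4.8) holds there too when $q\ge0$. Since $\Gamma(\frac34)<1.226$, we also have

$$A_\nu(q)/\Gamma(\tfrac34)>0.81\,N_\nu,\qquad-\tfrac14\le q<0. \tag{4.9}$$

Now integrate (4.3) against $w_\nu$. For $q\ge0$, (4.5) gives

$$\int_0^1F^{(\nu)}w_\nu\,dy\ \ge\ \Big(\frac2\pi\Big)^s\Big[(1+q/2)A_\nu(q)-\frac2\pi N_\nu\Big].$$

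For $-\frac14\le q<0$, (4.6) gives

$$\int_0^1F^{(\nu)}w_\nu\,dy\ \ge\ \frac{A_\nu(q)}{\Gamma(\frac34)}-\Big(\frac2\pi\Big)^{1/2}N_\nu .$$

We have $2/\pi<0.64$ and $(2/\pi)^{1/2}<0.80$. By (4.8) and (4.9), each right side is at least a positive multiple of $A_\nu(q)$, uniformly in $\nu\geq1$. The matching upper bound follows from (4.3), (4.4) and (4.7). By (4.1) and Stirling's formula,

$$\xi_\nu\asymp\frac{A_\nu(q)}{\Gamma(\alpha+\nu+1)}\asymp\nu^{s-d},\qquad\nu\ge1. \tag{4.10}$$

*The energy.* The question in [3] concerns $I_s(\mu)=\iint\varphi_s(\gamma)\,d\mu\,d\mu$ for probability measures $\mu$. We pass to it by an averaging argument like that of [3, §4]. Let $\mu_0$ be normalized volume. If (3.1) fails for some $f$, then $\mu_0+\varepsilon f\,dP$ has smaller energy than $\mu_0$.

Suppose instead that (4.10) holds and $I_s(\mu)<\infty$. Let $\mu_\varepsilon$ be the average of $\mu$ over balls of radius $\varepsilon$. The correspondingly averaged kernel is bounded in absolute value by $C(1+|\varphi_s(\gamma)|)$, as one sees by treating $\gamma\ge4\varepsilon$ and $\gamma<4\varepsilon$ separately. It converges to $\varphi_s(\gamma)$ almost everywhere for $\mu\times\mu$. Hence $I_s(\mu_\varepsilon)\to I_s(\mu)$. With $\Pi_\nu$ the projection on the $\nu$th eigenspace, Fatou's lemma gives

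$$I_s(\mu)-I_s(\mu_0)\ge\sum_{\nu\ge1}\xi_\nu\|\Pi_\nu\mu\|_{\mathcal L_2}^2 .$$

The right side is positive unless $\mu=\mu_0$. This completes the proof of the next theorem.

**THEOREM 3.** *Let $M$ be $\mathbb{RP}^r$, $\mathbb{CP}^r$ or $\mathbb{HP}^r$ with $r\ge2$, or $\mathbb{OP}^2$, with its standard metric. Put $s_*=(d-k)/2-1$.*

1. *If $s_*\le s<d$, then $\varphi_s$ is a pseudo-spline profile of order $(d-s)/2$, and normalized volume is the unique minimizer of $I_s$.*
2. *If $s<s_*$, then $\varphi_s$ violates (3.1), and normalized volume does not minimize $I_s$.*

*In particular $m^*(M)=(d+k+2)/4$, and $\varphi_{s_*}$ attains this order.*

The bound is also attained on the round sphere, where $k=d$. Scale so that $D=\pi/2$; then (4.1) holds with $\alpha=\beta$. The profile $\frac12\cos\theta-\sin\theta$ has negative slope on $(0,D]$, and it equals $h_{-1/2}(y)+\frac12\sqrt y$ up to a constant. Since $A_\nu(-\frac12)=N_\nu$ when $\alpha=\beta$, we get $\xi_\nu\asymp\nu^{-d-1}$. The order is therefore $(d+1)/2$.

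**TABLE 1.** *Largest order and Riesz transition on projective spaces, $r\ge2$.*

| $M$ | $d$ | $k$ | $m^*(M)$ | transition $s_*$ | least $s$ covered by [3] |
|---|---|---|---|---|---|
| $\mathbb{RP}^r$ | $r$ | 1 | $(r+3)/4$ | $(r-3)/2$ | $r-2$ |
| $\mathbb{CP}^r$ | $2r$ | 2 | $(r+2)/2$ | $r-2$ | $2r-3$ |
| $\mathbb{HP}^r$ | $4r$ | 4 | $(2r+3)/2$ | $2r-3$ | $4r-5$ |
| $\mathbb{OP}^2$ | 16 | 8 | $13/2$ | 3 | 7 |

Numerical experiments reported in [3] suggested $s_*\le-0.59$ for $\mathbb{RP}^2$ and $s_*\le-0.125$ for $\mathbb{RP}^3$. The true values are $-\frac12$ and $0$. Thus $\mathbb{RP}^2$ carries a fractional Brownian field exactly when $0<H\le\frac14$, which shows that the Corollary needs $d\ge3$. On the rotation group $SO(3)=\mathbb{RP}^3$, the kernel $-\log\gamma$ is conditionally positive definite, while $-\gamma^{2H}$ is not for any $H>0$.

## 5. Profiles whose slope may vanish

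Some hypothesis on $\varphi'$ is needed in Theorem 2. By (2.2) and (2.3), the tapered function $\chi(t)G_m(t/\delta)$ is a nonincreasing pseudo-spline profile of order $m$, for every $M$, every $m>0$ and all small $\delta$. It is constant on $[\iota,D]$. We show that for high orders this constancy is unavoidable.

We use two facts about $\Sigma(P)$. It is dense in the cut locus of $P$ (Bishop [4]). Its inclusion in $M\setminus\{P\}$ is a homotopy equivalence (Albano, Cannarsa, Nguyen and Sinestrari [1]; Cannarsa, Cheng and Fathi [5, Thm. 1.6]). In particular it is path connected.

Let $\varphi$ be admissible of order $m>d/2+1/4$, so that $\sigma<1$. Suppose that $P'\in\Sigma'(P)$. The set $\Sigma'(P)$ is open in $\Sigma(P)$, and by (3.3) it contains no nonconstant path. Hence $\Sigma(P)=\{P'\}$, and $P'$ is the whole cut locus of $P$.

Every point $Z$ then satisfies $\gamma(P,Z)+\gamma(Z,P')=\gamma(P,P')$. Adding this identity for two points $Z,Z'$ and using the triangle inequality gives $\gamma(Z,Z')\le\gamma(P,P')$. So $\gamma(P,P')=D$.

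By density and continuity, $\varphi'$ therefore vanishes at every cut distance less than $D$. The cut distance is a continuous function on the connected unit tangent bundle, with minimum $\iota$ and maximum $D$. Hence $\varphi$ is constant on $[\iota,D]$.

Conversely, suppose that $\iota=D$. Choose smooth nonincreasing functions $\eta_i$ on $[0,D]$, each constant near both ends, such that the sets $\{\eta_i'<0\}$ cover $(0,D)$. Each kernel $\eta_i(\gamma)$ is smooth on $M\times M$, so it defines a form bounded in $\|\cdot\|_{-m}$. Add $\sum\varepsilon_i\eta_i$ to the tapered profile, with $\varepsilon_i>0$. If the $\varepsilon_i$ are small enough, the series converges in $C^1$ and (1.1) is preserved. The result has negative slope on $(0,D)$. We have proved the following.

**THEOREM 4.** *Let $m>d/2+1/4$. Every admissible profile of order $m$ is constant on $[\iota,D]$. A pseudo-spline profile of order $m$ with $\varphi'<0$ on the open interval $(0,D)$ exists if and only if $\iota=D$.*

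Manifolds with $\iota=D$ are called Blaschke manifolds. According to the recent preprint [15], which we have not used, they are exactly the round spheres and standard projective spaces.

For $d=2$, Theorem 4 covers all the orders $m=\frac32,2,\frac52,\dots$ considered in [20]. On a closed surface with $\iota<D$, a radial pseudo-spline kernel of any of these orders must take the same value for all pairs of stations farther apart than $\iota$.
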